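# A Short Proof of the Optimality Theorem for Counterfactual GANs with Continuous-valued Interventions

Claude

*Autonomous unpublished manuscript*

## Abstract

SCIGAN learns counterfactual dose-response curves by training a generator against a hierarchical discriminator. Its guarantee, due to Bica, Jordon and van der Schaar, is that the optimal generators are those whose completed outcome vector has the same law whichever intervention was observed. In this paper we give a short proof. The key idea is to compare the optimal discriminator with one that ignores the outcomes. One elementary inequality, used twice, then replaces the auxiliary game, the density ratios and the divergence computations of the original argument. The proof needs no outcome densities and also exhibits a generator that attains the minimum. Like the original, it uses a conditional independence condition, and we show by two examples that the theorem is false without it.

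## 1 Introduction

An observational record shows a patient's outcome under one treatment at one dosage, whereas choosing a treatment requires whole dose-response curves. SCIGAN [1] generates the missing curves. Its discriminator sees finitely many points on them, one of which is the real observation, and tries to locate that point. One network guesses the treatment, a second guesses the dosage, and their outputs are multiplied.

Theorem 1 of [1] characterises the optimal generators of this game and deduces that their counterfactuals have the correct marginal distributions. Its proof introduces a second game with a single discriminator and computes that discriminator as a ratio of densities. It rewrites the resulting value as a sum of Kullback–Leibler divergences from a mixture. It then returns to the hierarchical game by computing two more density ratios and cancelling terms. This last step uses a conditional independence condition, which appears in Appendix C of [1] but not in the main-text statement.

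We argue directly. The product of the two optimal discriminators is the posterior probability that a given point is the real one. The posterior scores at least as well as the prior, and the prior's score does not involve the generator. The scores tie exactly when the outcomes carry no information about which point is real, and this is the condition in the theorem.

We make three contributions: (1) we prove the theorem by this comparison, under the condition used in [1] and without assuming outcome densities, (2) we verify that the lower bound is attained, which the "only if" direction needs and [1] leaves implicit, and (3) we show that the conditional independence condition cannot be dropped.

## 2 Related work

The proof in [1] follows the pattern of [2]: solve for the discriminator, substitute, and recognise a divergence. Discriminators that locate the observed coordinates of a completed vector come from GANITE [3] and GAIN [4]. The latter identifies the optimal discriminator with a conditional probability and characterises the optimum by conditional independence.

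The closest argument to ours is Proposition 1 of Louppe, Kagan and Cranmer [5]. They express the optimal loss of a single adversary as a conditional entropy and use the equality case of "conditioning reduces entropy", assuming that the bound is attained. The comparison of posterior with prior is the classical idea behind that inequality, and it rests on the strict propriety of the logarithmic score [6]. We apply it directly to the hierarchical game, where one lemma serves both to identify the discriminators and to characterise the generators.

For finitely many treatments, Tamano and Imaizumi [7, Section 2.1] observe that invariance of the completed vector identifies the marginals and is compatible with any coupling of them. Our optimal generator uses the rank-preserving coupling familiar in counterfactual inference (see e.g. [8]), implemented by the distributional transform [9].

## 3 Problem formulation

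An observation consists of features $X$, an intervention $T_f=(W_f,D_f)$ and a real outcome $Y_f=Y(T_f)$, where $Y(t)$ is the potential outcome under $t$. Treatments $w$ range over a finite set $\mathcal W$. Each dosage space $\mathcal D_w$ is a bounded interval or a finite set. We write $F_{x,t}$ for the distribution function of $Y(t)$ given $X=x$. All maps are measurable.

**Assumption 1** (Unconfoundedness). Given $X$, the potential outcomes are independent of $T_f$.

**Assumption 2** (Overlap). Given $X=x$, the intervention has a density $p(t\mid x)>0$ with respect to the uniform distributions on the spaces $\mathcal D_w$.

## 4 The SCIGAN game

### 4.1 Counterfactual Generator

A generator maps $(x,t_f,y_f)$ and independent noise $Z$ to a function $t\mapsto \mathbf G(x,t_f,y_f,Z)(t)$. The noise is uniform or Gaussian, so a uniform variable $Z_1$ on $(0,1)$ can be computed from it. The supervised loss is

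$$\mathcal L_S(\mathbf G)=\mathbb E\big[(Y_f-\mathbf G(X,T_f,Y_f,Z)(T_f))^2\big].$$

The curves are inspected on a random grid $\tilde{\mathcal D}$ of dosages $D^w_j$, indexed by *slots* $s=(w,j)$ with $1\le j\le n_w$. Here $n_w\ge2$ unless $\mathcal D_w$ is a single point. The factual dosage is placed in slot $S=(W_f,J)$, with $J$ uniform. The other slots of each treatment are filled uniformly at random without repetition.

Write $t_s=(w,D^w_j)$. The completed outcome vector $V$ is given by

$$V_S=Y_f,\qquad V_s=\mathbf G(X,T_f,Y_f,Z)(t_s)\quad (s\ne S).$$

Let $\tilde Y_w=(D^w_j,V_{w,j})_j$, $\tilde Y=(\tilde Y_w)_w$ and $C=(X,\tilde{\mathcal D})$. Thus $(X,\tilde Y)$ and $(C,V)$ are the same data.

For a point $t$ of a given grid, let $p_t(\cdot\mid x)$ be the law of the vector obtained by drawing $y\sim F_{x,t}$, placing it at $t$, and filling the other slots from $\mathbf G(x,t,y,Z)$. This is the law denoted $p_{w,d}(\mathbf y\mid\mathbf x)$ in [1]. The grid and $J$ are drawn using only $T_f$ and fresh randomness, so Assumption 1 gives

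$$\operatorname{Law}(V\mid C,\ S=s)=p_{t_s}(\cdot\mid X).\tag{1}$$

Bayes' rule and Assumption 2 give

$$\pi_s:=\mathbb P(S=s\mid C)\ \propto\ p(t_s\mid X)/n_w>0 .\tag{2}$$

### 4.2 Counterfactual Discriminator

The score of a forecast $q\in[0,1]$ for an event $A$ is

$$\ell(A,q)=\mathbb I_A\log q+\mathbb I_{A^c}\log(1-q),$$

with $0\log0=0$. The treatment discriminator $\mathbf D_{\mathcal W}$ and each dosage discriminator $\mathbf D_w$ maximise, respectively,

$$\sum_w\mathbb E\,\ell\big(W_f=w,\ \mathbf D^w_{\mathcal W}(X,\tilde Y)\big)
\qquad\text{and}\qquad
\sum_j\mathbb E\Big[\mathbb I_{\{W_f=w\}}\,\ell\big(J=j,\ \mathbf D^j_w(X,\tilde Y_w)\big)\Big].$$

Stars denote maximisers against $\mathbf G$. The hierarchical discriminator is $\mathbf D_H^{*\,w,j}=\mathbf D_{\mathcal W}^{*\,w}\,\mathbf D_w^{*\,j}$, and the generator minimises

$$\Phi(\mathbf G)=\mathcal L(\mathbf D_H^*;\mathbf G)+\lambda\mathcal L_S(\mathbf G),\qquad
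\mathcal L(\mathbf D;\mathbf G)=\sum_s\mathbb E\,\ell\big(S=s,\ \mathbf D^s(C,V)\big),$$

where $\lambda\ge0$. As in [1], the networks have unlimited capacity.

### 4.3 Theoretical Analysis

A dosage discriminator sees only its own treatment's curve. The following condition on $\mathbf G$ says that the other curves would tell it nothing more.

**Assumption 3** (Conditional independence). For each $w$, the position $J$ is independent of $\tilde Y$ given $X$, $\tilde Y_w$ and $W_f=w$.

When densities exist, this says that $p_{w,d_j}(\mathbf y_{\ne w}\mid\mathbf y_w,x)$ does not depend on $j$. That is the identity through which [1, Appendix C] uses its conditional independence hypothesis.

We call $\mathbf G$ *balanced* if, for almost every $x$ and grid,

$$p_t(\cdot\mid x)=p_{t'}(\cdot\mid x)\quad\text{for all points } t,t' \text{ of the grid}.\tag{3}$$

Balanced generators satisfy Assumption 3, since their laws $p_{w,d_j}$ do not depend on $j$ at all.

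**Theorem 1.** *Suppose that Assumptions 1 and 2 hold. Over the generators satisfying Assumption 3, the global minimum of $\Phi$ exists and equals*

$$v=\sum_s\mathbb E\,\ell(S=s,\pi_s).$$

*It is achieved by $\mathbf G$ if and only if $\mathbf G$ is balanced and $\lambda\mathcal L_S(\mathbf G)=0$. If $\mathbf G$ is balanced, then for almost all $x$ and $t\ne t'$, the counterfactual generated at $t$ for a sample with $X=x$ and $T_f=t'$ has the true distribution $F_{x,t}$.*

*Proof.* See Appendix A. ∎

The condition $\lambda\mathcal L_S=0$, left implicit in [1], places no restriction on the counterfactuals. The vector $V$ never uses the generator's output at $T_f$, and resetting that output to $Y_f$ makes $\mathcal L_S$ vanish. So the laws $p_t$ arising from minimisers are exactly those satisfying (3).

An expected loss cannot detect null sets, hence "almost all". Appendix B gives the version for every $x$ and every grid. It also covers the reading of the game as an equilibrium problem.

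## 5 The role of conditional independence

No proof of Theorem 1 can simply omit Assumption 3.

**Proposition 1.** *Suppose that generators are not required to satisfy Assumption 3.*

*(a) There is an instance with finite dosage spaces in which an unbalanced generator with incorrect marginals has $\Phi=v$.*

*(b) There is an instance with dosage spaces $[0,1]$ in which some generator has $\Phi<v$, so that no balanced generator is a global minimiser.*

*Proof.* See Appendix C. ∎

In both examples the generator writes information about the factual dosage into another treatment's curve. In both, the curves of the two treatments are nonetheless independent. The hypothesis of [1], worded there as conditional independence of the curves given the features, must therefore be read in the form in which it is used, namely Assumption 3.

## 6 Conclusion

We proved the SCIGAN optimality theorem by comparing the posterior of the factual slot with its prior. Assumption 3 enters only in identifying the hierarchical discriminator with that posterior. It is vacuous for one treatment. It is also unnecessary for a single discriminator, as in GANITE, or if each dosage discriminator is shown all of $\tilde Y$. Whether this last change helps in practice is a question for future work.

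## Broader Impact

Our results concern exact optima with unlimited data and capacity, and they do not certify a trained model for clinical use. Proposition 1 shows that a generator can defeat the hierarchical discriminator while producing incorrect counterfactuals.

## A Proof of the Main Theorem

**Lemma 1.** *Let $A$ be an event, $O$ a random element and $\eta=\mathbb P(A\mid O)$. Every $[0,1]$-valued function $q$ of $O$ satisfies $\mathbb E\,\ell(A,q)\le\mathbb E\,\ell(A,\eta)$, with equality if and only if $q=\eta$ almost surely.*

*Proof.* We have $\mathbb E[\ell(A,q)\mid O]=\eta\log q+(1-\eta)\log(1-q)$. Its derivative in $q$ is $(\eta-q)/(q(1-q))$. So its unique maximum on $[0,1]$ is at $q=\eta$, where its value lies in $[-\log 2,0]$. Take expectations. ∎

*Proof of Theorem 1.*

**The discriminator is the posterior.** Apply Lemma 1 to each output of each discriminator, working under $\mathbb P(\cdot\mid W_f=w)$ for $\mathbf D_w$. This gives

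$$\mathbf D_{\mathcal W}^{*\,w}=\mathbb P(W_f=w\mid C,V),$$

$$\mathbf D_w^{*\,j}=\mathbb P(J=j\mid W_f=w,X,\tilde Y_w)=\mathbb P(J=j\mid W_f=w,C,V),$$

where the last equality is Assumption 3. The second line may fail on a set of inputs that is null given $W_f=w$, but $\mathbf D_{\mathcal W}^{*\,w}$ vanishes almost surely on such a set. Multiplying, we get $\mathbf D_H^{*\,s}=\mathbb P(S=s\mid C,V)$ almost surely.

**The posterior scores at least as well as the prior.** The prior $\pi_s$ is also a function of $(C,V)$. Lemma 1, summed over $s$, therefore gives

$$\mathcal L(\mathbf D_H^*;\mathbf G)\ \ge\ \sum_s\mathbb E\,\ell(S=s,\pi_s)=v,$$

and $v$ does not depend on $\mathbf G$. Equality holds if and only if $\mathbb P(S=s\mid C,V)=\mathbb P(S=s\mid C)$ for all $s$, that is, if and only if $S$ and $V$ are independent given $C$. By (1) and (2), this is (3). Hence $\Phi(\mathbf G)\ge v$, with equality exactly when $\mathbf G$ is balanced and $\lambda\mathcal L_S(\mathbf G)=0$.

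**The bound is attained.** We use the distributional transform [9, Proposition 2.1]. Let $y$ have distribution function $F$ and quantile function $F^{-1}$, and let $Z_1$ be an independent uniform variable. Then

$$U=F(y-)+Z_1\big(F(y)-F(y-)\big)$$

is uniform on $(0,1)$, and $F^{-1}(U)=y$ almost surely.

Let $\mathbf G_0$ compute $U$ from $y_f$ with $F=F_{x,t_f}$ and return the curve $t\mapsto F_{x,t}^{-1}(U)$. It reproduces $y_f$, so $\mathcal L_S(\mathbf G_0)=0$. Whichever slot is factual, $V=(F^{-1}_{x,t_s}(U))_s$ with $U$ uniform. So $\mathbf G_0$ is balanced and $\Phi(\mathbf G_0)=v$.

**The marginals are correct.** Take the coordinate at $t$ on both sides of (3). On the left it has distribution $F_{x,t}$, by the definition of $p_t$. On the right it is the counterfactual generated at $t$ for a sample assigned $t'$. Neither marginal depends on the rest of the grid, and any two distinct interventions can share a grid. By Fubini's theorem the two agree for almost all $x$ and $t\ne t'$. ∎

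## B Other Readings of the Theorem

**Every feature vector and every grid.** The argument in [1] optimises with $x$ and the grid held fixed. To do the same, freeze $C$ at any value, draw $S$ from (2) and $V$ from (1), and impose Assumption 3 at that value. Appendix A applies unchanged, and $\mathbf G_0$ satisfies (3) at every value. So the adversarial term is minimal at every $x$ and grid if and only if (3) holds at every $x$ and grid. The marginals are then correct for all $x$ and all $t\ne t'$.

**Equilibria.** Call $\mathbf G$ an equilibrium if it minimises $\mathcal L(\mathbf D_H^*;\cdot)+\lambda\mathcal L_S$, with $\mathbf D_H^*$ held fixed at an optimal response to $\mathbf G$. Among generators satisfying Assumption 3, the equilibria are exactly the minimisers in Theorem 1.

Indeed, against a minimiser the discriminators $\sum_i\pi_{w,i}$ and $\pi_{w,j}/\sum_i\pi_{w,i}$ are optimal. Their product is $\pi$, against which every generator has $\mathcal L=v$, so no deviation helps. Conversely, an equilibrium satisfies

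$$\Phi(\mathbf G)\le\mathcal L(\mathbf D_H^*;\mathbf G_0)\le v.$$

The second inequality is Lemma 1, because $\pi$ is the posterior under $\mathbf G_0$.

## C Proof of Proposition 1

Both examples have no features, two treatments and $n_1=n_2=2$. Both generators have $\mathcal L_S=0$.

**(a)** Let $\mathcal D_1=\mathcal D_2=\{0,1\}$ and let $T_f$ be uniform. Let all potential outcomes equal one fair bit $B$, independent of $T_f$. The grid is just an ordering of $\{0,1\}$ for each treatment, independent of $(T_f,B)$, and $\pi_s=1/4$.

Let $\mathbf G$ return the constant curve $Y_f$ for the factual treatment and the constant curve $D_f$ for the other. For either value of $W_f$ the two curves are independent fair bits, so $\mathbf D_{\mathcal W}^*\equiv1/2$ is optimal. The factual curve is independent of $D_f$, so $\mathbf D_w^*\equiv1/2$ is optimal. Thus $\mathbf D_H^*=\pi$ and $\Phi(\mathbf G)=v$, and $\mathbf G$ is also an equilibrium.

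Given $T_f$, however, the counterfactuals for the other treatment are deterministic, while the true outcomes are fair bits. So the marginals are incorrect and (3) fails.

**(b)** Let $\mathcal D_1=\mathcal D_2=[0,1]$ and let all potential outcomes be $0$. Put $R=\{1\}\times[0,1/3]$ and fix $0<\varepsilon<1$. Let $T_f$ have density proportional to $f$, where $f=\varepsilon$ on $R$ and $f=1$ elsewhere. The event $E=\{T_f\in R\}$ has probability $\varepsilon/(5+\varepsilon)$.

Let $\mathbf G$ return $0$ everywhere, except that on $E$ it returns the constant curve $1$ for treatment 2.

Write $f_s=f(t_s)$, so that $\pi_s=f_s/\sum_{s'}f_{s'}\le1/2$. The factual curve is always zero, so we may take $\mathbf D_w^{*\,j}=f_{w,j}/(f_{w,1}+f_{w,2})$. The treatment discriminator can see whether $E$ occurred. Hence $\mathbf D_{\mathcal W}^{*\,1}=1$ on $E$ and $\mathbf D_{\mathcal W}^{*\,1}=m/(m+2)$ off $E$, where $m$ counts the grid points of treatment 1 outside $R$. Put $q=\mathbf D_H^*$ and $\sigma(q)=\sum_s\ell(S=s,q_s)$.

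*Off $E$.* Replacing $m$ by $f_{1,1}+f_{1,2}\in[m,m+2\varepsilon]$ turns $q$ into $\pi$, so $|q_s-\pi_s|\le\varepsilon$ for every $s$. Also $\pi_S\ge1/4$ and $1-\pi_s\ge1/2$. Using $\log(a/b)\le(a-b)/b$, we obtain

$$\sigma(q)-\sigma(\pi)\le4\varepsilon+3\cdot2\varepsilon=10\varepsilon.$$

*On $E$.* Here $\sigma(\pi)\ge\log(\varepsilon/4)+3\log(1/2)=\log(\varepsilon/32)$. With conditional probability $2/3$, the other grid point of treatment 1 lies outside $R$, and then

$$\sigma(q)=2\log\frac{\varepsilon}{1+\varepsilon}\le2\log\varepsilon.$$

Otherwise $\sigma(q)\le0$.

Combining the two cases,

$$\Phi(\mathbf G)-v=\mathbb E[\sigma(q)-\sigma(\pi)]\le\frac{\varepsilon}{5+\varepsilon}\Big(\tfrac13\log\varepsilon+\log32\Big)+10\varepsilon,$$

which is negative for small $\varepsilon$. Every balanced generator has $\Phi\ge v$ by Theorem 1, so none is a global minimiser. ∎
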